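# Optimal SQ Bounds for Learning Mixtures of Biased and Noisy Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider density estimation for mixtures of linear classifiers with Gaussian covariates in $\mathbb R^n$. The total variation error $\epsilon$ is fixed, while the number, weights and separation of the components are arbitrary. The components have thresholds of magnitude at most $\beta$ and may be subject to probit noise. We determine the optimal exponent of $n$ for Statistical Query (SQ) algorithms, up to a universal constant, for all $\beta$ and all small $\epsilon$. For $\beta\le1/\epsilon$ it is $\Theta((1+\beta)/\epsilon)$ without noise and $\Theta(\epsilon^{-1}\sqrt{1+\beta/\epsilon})$ with noise. Thus constant thresholds alone, or noise alone, give the exponent $1/\epsilon$, while the two together give $1/\epsilon^{3/2}$. Our algorithms rest on a sharp inequality for spherical designs: in every dimension, a random hemisphere splits a $k$-design evenly up to expected error $O(1/k)$.

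## 1 Introduction

In a mixture of linear classifiers [SIM14, CDV22], one observes pairs $(x,y)$ with $x\sim\mathcal N(0,I_n)$ and $y=\operatorname{sign}\langle v,x\rangle$. The unit vector $v$ is drawn afresh for each example from an unknown distribution. For $r$ components with pairwise separation $\Delta$, Chen, De and Vijayaraghavan [CDV22] gave an algorithm whose dependence on the dimension is $n^{O(\log r/\Delta^2)}$. Diakonikolas, Kane and Sun [DKS23] proved an SQ lower bound of $n^{\operatorname{poly}(1/\Delta)\log r}$ by placing the components on a spherical design.

That lower bound concerns very small error, $\epsilon=O(\Delta/r)$. This reflects a tension in the construction: a strong design hides many moments, but it also makes the labels nearly uniform. We ask how much hardness survives at a fixed accuracy. We also allow two departures from the basic model, namely thresholds and noise.

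For $v$ in the unit ball $\mathbb B^n$ and $\theta\in\mathbb R$, let
$$f_{v,\theta}(x)=\mathbf E_{\xi\sim\mathcal N(0,1)}\operatorname{sign}\Big(\langle v,x\rangle+\sqrt{1-\|v\|^2}\,\xi-\theta\Big).$$
One may think of $\xi$ as an unobserved covariate. A *mixture* is a function $g_\mu=\int f_{v,\theta}\,d\mu(v,\theta)$, where $\mu$ is a probability measure. It is *noiseless* if $\|v\|=1$ on the support of $\mu$, and *$\beta$-bounded* if $|\theta|\le\beta$ there. The model of [DKS23] is the noiseless case with $\beta=0$.

Let $\mathcal D_g$ be the law of $(x,y)\in\mathbb R^n\times\{\pm1\}$ with $x$ standard Gaussian and $\mathbf E[y\mid x]=g(x)$. To *learn* $g$ is to output $\hat g$ with $d_{\rm TV}(\mathcal D_g,\mathcal D_{\hat g})=\frac12\mathbf E|g-\hat g|\le\epsilon$.

Polynomial approximation of halfspaces [KKMS08, DKN10, PSW26] learns all of these mixtures in time $n^{\tilde O(1/\epsilon^2)}$. For agnostic learning of a single halfspace, the exponent $1/\epsilon^2$ is necessary in the SQ model [DKPZ21]. For mixtures, the planar example noted in [DKS23] gives only $n^{\Omega(1/\epsilon)}$.

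> *How hard can a mixture of linear classifiers be at a fixed accuracy? Do thresholds and noise change the answer?*

### 1.1 Our Results

**Basics on the SQ model.** An SQ algorithm [Kea98] adaptively submits functions $q(x,y)\in[-1,1]$. A query of tolerance $\tau$ returns $\mathbf E[q]$ up to additive error $\tau$.

**Theorem 1.1 (Main Result: Optimal Exponents).** *Let $\epsilon>0$ be smaller than a universal constant, $n\ge2$, $\beta\in[0,\infty]$ and $\bar\beta=\min\{\beta,1/\epsilon\}$. Consider either of the following classes, with the indicated value of $k^*$:*
$$\text{noiseless $\beta$-bounded mixtures: } k^*=\frac{1+\bar\beta}{\epsilon};\qquad \text{all $\beta$-bounded mixtures: } k^*=\frac{\sqrt{1+\bar\beta/\epsilon}}{\epsilon}.$$

1. *The class can be learned with probability $9/10$ using $N=n^{O(k^*)}+2^{\operatorname{poly}(1/\epsilon)}$ samples and time. The algorithm can be implemented with $N$ queries of tolerance $1/N$.*
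2. *If $n\ge\epsilon^{-C}$ for a universal constant $C$, every SQ learner needs tolerance $n^{-\Omega(k^*)}$ or $2^{n^{\Omega(1)}}$ queries. This holds even for mixtures with $O(k^*)$ components.*

In particular, the exponent of $n$ has the following order.

| | $\beta=0$ | $\beta=1$ | $\beta=\infty$ |
|---|---|---|---|
| noiseless | $1/\epsilon$ | $1/\epsilon$ | $1/\epsilon^2$ |
| noisy | $1/\epsilon$ | $1/\epsilon^{3/2}$ | $1/\epsilon^2$ |

**Remark 1.2.** The exponent $1/\epsilon^{3/2}$ also matters for noiseless mixtures. In suitable coordinates, our noisy hard instance depends only on $x_1$. Replace $\xi$ by $x_i$ for a uniformly random $i\ge2$. This gives a noiseless mixture within $L^1$-distance $(n-1)^{-1/2}$, since conditionally on $x_1$ we are averaging $n-1$ independent bounded terms. So a learner for noiseless mixtures that tolerates this much misspecification is subject to the noisy lower bound.

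Following [DKS23], call unit vectors $v_1,\dots,v_r$ a *spherical $k$-design* if every odd polynomial of degree at most $k$ averages to zero on them. Our main tool is a quantitative form of the next theorem, in which $\|\nu\|$ is the total variation norm.

**Theorem 1.3 (Dimension-Free Discrepancy of Designs).** *Let $\nu$ be a signed measure on $\mathbb B^n$ that annihilates all polynomials of degree at most $k$. For every $\theta$,*
$$\mathbf E_x\Big|\int f_{v,\theta}(x)\,d\nu(v)\Big|\le \frac{C\|\nu\|}{k},$$
*where $C$ is universal. In particular, for a spherical $k$-design in any dimension and a uniformly random hemisphere $H$, we have $\mathbf E\big|\frac1r\#\{i:v_i\in H\}-\frac12\big|=O(1/k)$.*

Odd regular polygons show that this order is optimal. Grabner and Tichy [GT93] bounded the cap discrepancy of designs by $O(1/k)$ with a constant depending on the dimension. For the $L^2$ hemisphere discrepancy, see [BDM18].

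### 1.2 Technical Overview

**Lower bounds.** By [DKPZ21], it suffices to construct a low-dimensional mixture that is far from zero and has many vanishing moments. A finite difference of order $\beta/\epsilon$ of parallel halfspaces handles the noiseless case. With noise, the moments of a component are heat polynomials in its threshold and noise level. Running the heat equation makes the finite difference exponentially small, but leads to components of negative noise variance. Chebyshev extrapolation replaces these by legal components. Balancing the gain against the cost of extrapolation gives the power $3/2$.

**Designs.** Approximating monomials by polynomials of lower degree [NR76, SV14] shows that a $k$-design has small moments up to order about $k^2/\log k$. This proves Theorem 1.3 up to a factor $\sqrt{\log k}$. For the sharp bound we use induction on scales. Multiplying $\nu$ by a polynomial of low degree preserves most of its vanishing moments. A polynomial partition of unity, built by the ball-growing method of [AP90], splits $\nu$ into a diffuse part and pieces of much smaller radius.

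**Algorithms.** We use the design inequality to show that $O(k^*)$ moments determine a mixture up to error $\epsilon$. Fewer moments suffice without noise, because $\|v\|=1$ makes partial traces of the moment tensors informative. We then reduce the dimension using singular vectors of these tensors, as in [DKKTZ21, DK23].

## 2 Preliminaries

**Notation.** Norms of functions are taken under the Gaussian measure, and $\varphi$ is the standard normal density. The letter $C$ denotes universal constants. We write $He_j$ for the Hermite polynomials, $h_j=He_j/\sqrt{j!}$, and $H_j$ for the normalized Hermite tensors. Tensor norms are Frobenius norms, and $(m)_s=m(m-1)\cdots(m-s+1)$.

For a signed measure $\nu$ on $\mathbb B^n$, put
$$A_j(\nu)=\int v^{\otimes j}d\nu,\qquad [\nu]_k=\max_{0\le j\le k}\|A_j(\nu)\|.$$
For a univariate function $\psi=\sum_j\hat\psi_jh_j$, put
$$(\psi\star\nu)(x)=\int\mathbf E_\xi\,\psi\big(\langle v,x\rangle+\sqrt{1-\|v\|^2}\,\xi\big)d\nu(v)=\sum_j\hat\psi_j\langle A_j(\nu),H_j(x)\rangle .$$
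Then $\|\psi\star\nu\|_1\le\|\psi\|_1\|\nu\|$ and $\|\psi\star\nu\|_2^2=\sum_j\hat\psi_j^2\|A_j(\nu)\|^2$.

**Hermite facts.** Let $S_\theta(z)=\operatorname{sign}(z-\theta)=\sum_jc_j(\theta)h_j(z)$, so that $f_{v,\theta}=S_\theta\star\delta_v$. For $j\ge1$ we have $c_j(\theta)=2\varphi(\theta)h_{j-1}(\theta)/\sqrt j$. Write $j=2m+p+1$ with $p\in\{0,1\}$. The explicit formula for Hermite polynomials gives
$$c_j(\theta)=b_j\,\varphi(\theta)\,\theta^p\sum_{s\ge0}\frac{(-2\theta^2)^s}{(2s+p)!}(m)_s. \tag{1}$$
Here $b_j=\sqrt{2\pi}\,c_j(0)$ for odd $j$ and $b_j=-2h_j(0)$ for even $j$. Since $h_{2m}(0)^2=\binom{2m}m4^{-m}$, we have $|b_j|\ge1/j$.

The noise sensitivity of any halfspace at correlation $e^{-t^2}$ is $O(t)$ [KOS08]. Equivalently, uniformly in $\theta$,
$$\sum_jc_j(\theta)^2\min\{1,jt^2\}=O(t). \tag{2}$$

**Chebyshev facts.** Let $T_a$ be the Chebyshev polynomials. The absolute values of the coefficients of $T_a$ sum to at most $3^a$.

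**Fact 2.1.** *Let $t_0,\dots,t_D$ be the extremal points of $T_D(4t-3)$ in $[1/2,1]$, with Lagrange basis $\ell_0,\dots,\ell_D$. For integers $s\ge0$ and real $u\ge0$,*
$$\sum_i|\ell_i^{(s)}(1)|\le (4D^2)^s/s!,\qquad \sum_i|\ell_i(1+u)|\le e^{3D\sqrt u}.$$

*Proof.* For $t\ge1$ the signs of $\ell_i^{(s)}(t)$ alternate in $i$. So the two sums equal $4^sT_D^{(s)}(1)$ and $T_D(1+4u)$. Now use $T_D^{(s)}(1)=\prod_{i<s}\frac{D^2-i^2}{2i+1}$ and $\operatorname{arccosh}(1+4u)\le\sqrt{8u}$. ∎

**Fact 2.2.** *For all $j$ and all $k>0$, $\ \|A_j(\nu)\|^2\le2e^{-k^2/(2j)}\|\nu\|^2+3^k[\nu]_k^2$.*

*Proof.* We have $\|A_j(\nu)\|^2=\iint\langle u,v\rangle^jd\nu\,d\nu$. Also $t^j=\mathbf E\,T_{|Y|}(t)$, where $Y$ is a sum of $j$ random signs [SV14]. The terms with $|Y|\le k$ contribute at most $3^k[\nu]_k^2$. Hoeffding's inequality bounds the rest. ∎

**Smoothing.** For $\omega\ge1$, an *$\omega$-bump* is a univariate polynomial $\psi$ of degree at most $\omega^2$ such that, for some $\theta$,
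$$\|\psi\|_2^2\le1/\omega,\qquad \mathbf E_z\big[|\psi(z)|(1+\omega|z-\theta|)\big]\le1/\omega .$$

**Lemma 2.3.** *There is an explicit function $\chi:\mathbb R\to[-1,1]$, supported in $[-1,1]$ and with $\chi(0)=1$, with the following properties. Let $Q_\omega$ multiply the degree-$j$ Hermite part of a function by $\chi(\sqrt j/\omega)$. Let $\Gamma_\omega=\sum_j\chi(\sqrt j/\omega)h_j(0)h_j$. For all $\omega\ge1$ and all $\theta$:*

*(a) $\|S_\theta-Q_\omega S_\theta\|_1=O(1/\omega)$. Hence $\|g_\mu-Q_\omega g_\mu\|_1=O(\|\mu\|/\omega)$ for every signed measure $\mu$.*

*(b) Both $(Q_\omega-Q_{\omega/2})S_\theta$ and $\Gamma_\omega/\omega$ are $O(1)$ multiples of $\omega$-bumps.*

The proof is in Appendix A.

## 3 Warmup: The SQ Lower Bounds

We use the following result in dimension at most two.

**Proposition 3.1** ([DKPZ21]; see [DKS23, Proposition 3.2]). *Let $g:\mathbb R^2\to[-1,1]$ be orthogonal to all polynomials of degree less than $k$, and let $n\ge k^C$. Consider the distributions $\mathcal D_{g(U\cdot)}$, where $U\in\mathbb R^{2\times n}$ has orthonormal rows. Any SQ algorithm that distinguishes $\mathcal D_0$ from these needs tolerance $n^{-\Omega(k)}$ or $2^{n^{\Omega(1)}}$ queries.*

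The *weight* of a signed combination of components is the total variation of its coefficients. A combination of weight at most one is a mixture: use $-f_{v,\theta}=f_{-v,-\theta}$ and pad with a cancelling pair. In particular, $0$ is a mixture. If $\|g\|_1\ge5\epsilon$, a learner therefore solves the problem of Proposition 3.1. So Theorem 1.1(2) follows once we find such a $g$ with $\Omega(k^*)$ vanishing moments.

### 3.1 Noiseless Mixtures

Let $r$ be the largest odd integer at most $1/(5\epsilon)$. As in [DKKZ20, DKS23], take the uniform mixture on the vertices of a regular $r$-gon, with $\theta=0$. It is odd, and $\sum_iv_i^{\otimes j}=0$ for odd $j<r$. Moreover $|g|\ge1/r$ everywhere. This gives the exponent $\Omega(1/\epsilon)$ in all cases.

Now put $\eta=50\epsilon$. Let $L$ be the largest even integer such that
$$B:=\eta L\le\beta/2\qquad\text{and}\qquad u_0:=\eta^2L\le1/100 .$$
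If $L<100$, then $\beta=O(\epsilon)$ and the polygon suffices for both classes. So assume $L\ge100$, which gives $L=\Theta(\bar\beta/\epsilon)$.

We work in one dimension. For $|a|\le B$ and $t\in[1/2,1]$, define
$$F_{a,t}=\frac{f_{\sqrt t,\,a/\sqrt t}}{2\sqrt t\,\varphi(a/\sqrt t)},\qquad P_j(a,t)=\mathbf E[F_{a,t}\,He_{j+1}]=t^{j/2}He_j(a/\sqrt t).$$
The thresholds lie in $[-\beta,\beta]$. The $P_j$ are polynomials, with generating function $\sum_jP_j\zeta^j/j!=e^{a\zeta-t\zeta^2/2}$.

For $0\le i\le L$, put $a_i=(i-L/2)\eta$ and $w_i=(-1)^i2^{-L}\binom Li$. Let
$$G=\sum_iw_iF_{a_i,1}.$$
This function is odd. Its weight is $\sqrt{\pi/2}\sum_i|w_i|e^{a_i^2/2}\le\sqrt{\pi/2}\,(1-u_0/4)^{-1/2}\le1.3$, by the subgaussian bound for the binomial distribution.

**Claim 3.2.** *If $G'$ has weight at most $1/100$, then $g=(G-G')/2$ is a mixture with $\|g\|_1\ge5\epsilon$.*

*Proof.* Let $I_i$ be the open interval of length $\eta$ centered at $a_i$, and let $V_i$ be the variation of $G'$ on $I_i$. Then $\sum_iV_i\le1/50$. On $I_i$, the function $G$ is a step of size $|w_i|/\varphi(a_i)$, and $\varphi\ge\varphi(a_i)/2$. Pairing the points $a_i\pm z$ gives $\int_{I_i}|G-G'|\varphi\ge\frac\eta4(|w_i|-V_i)$. Summing gives $\|G-G'\|_1\ge\eta/5$. ∎

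The finite difference $\sum_iw_i\delta_{a_i}$ annihilates polynomials of degree less than $L$. So $G$ is orthogonal to all polynomials of degree at most $L$. Taking $G'=0$ completes the noiseless lower bound.

### 3.2 Noisy Mixtures

We construct a $G'$ that matches many more moments of $G$. Start a Brownian motion $X$ at $a_i$. Stop it at the time $\tau$ at which $|X|$ reaches $B$, or at $\tau=u_0$ if that comes first. Let $\lambda_i$ be the law of $(X_\tau,1+\tau)$, and put $\lambda=\sum_iw_i\lambda_i$. Since $P_j(X_u,1+u)$ is a martingale,
$$\int P_j\,d\lambda=\sum_iw_iP_j(a_i,1)=\mathbf E[G\,He_{j+1}]\quad\text{for all }j. \tag{3}$$

The measure $\lambda$ is small. Without the barrier at $\pm B$, it would be a normalized $L$-th difference of the $\mathcal N(0,u_0)$ density. Its norm would then be at most
$$(\eta/2)^Lu_0^{-L/2}\,\mathbf E|He_L|\le2^{-L}\sqrt{L!/L^L}\le2^{-L}.$$
As $|a_i|\le B/2$, the barrier is reached with probability at most $2e^{-B^2/(8u_0)}=2e^{-L/8}$. Hence $\|\lambda\|\le5e^{-L/8}$.

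However, $\lambda$ lives on $t\in[1,1+u_0]$, outside the legal range. Put $D=\lfloor\sqrt L/(100\eta)\rfloor=\Theta(k^*)$. With the nodes of Fact 2.1, define
$$G'=\int\sum_{i=0}^D\ell_i(t)\,F_{a,t_i}\;d\lambda(a,t).$$
The degree of $P_j$ in $t$ is at most $j/2$. So (3) shows that $G'$ and $G$ have the same Hermite coefficients in degrees $1,\dots,2D+1$. Both are odd, so they also agree in degree $0$. The weight of $G'$ is at most
$$5e^{-L/8}\cdot e^{3D\sqrt{u_0}}\cdot\sqrt\pi e^{B^2}\le9\,e^{-L/8+3L/100+L/100}\le1/100 .$$

By Carathéodory's theorem, we may replace $G'$ by a combination of $O(D)$ components with the same first $2D+2$ coefficients and no larger weight. Since $L=O(k^*)$, Claim 3.2 completes the proof of Theorem 1.1(2). ∎

## 4 Dimension-Free Discrepancy of Spherical Designs

The main result of this section is the following. Its exponential factor will be needed for noisy mixtures.

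**Proposition 4.1.** *Let $\psi$ be an $\omega$-bump, let $k\ge\omega$, and let $\nu$ be a signed measure on $\mathbb B^n$. Then*
$$\omega\|\psi\star\nu\|_1\le Ce^{-k^2/(40\omega^2)}\|\nu\|+C^k[\nu]_k .$$

### 4.1 Localization and Splitting

On the sphere, we use the distance $d(u,v)=\omega\arccos\langle u,v\rangle$. The diameter is less than $4\omega$.

**Lemma 4.2.** *Let $\nu$ be a signed measure on the sphere, $c$ a unit vector, and $R\ge1$. Then*
$$\omega\|\psi\star\nu\|_1\le2\min\{R,\sqrt\omega\}\max_{j\le\omega^2}\|A_j(\nu)\|+\frac{3\|\nu\|}R+|\nu|\{v:d(v,c)>R\}.$$

*Proof.* We have $\|\psi\star\nu\|_2\le\omega^{-1/2}\max_{j\le\omega^2}\|A_j(\nu)\|$. This settles the case $R\ge\sqrt\omega$.

Otherwise, let $\theta$ be the center of the bump, and consider the slab $|\langle c,x\rangle-\theta|\le3R^2/\omega$. It has measure at most $4R^2/\omega$. By Cauchy–Schwarz, its contribution is at most the first term.

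Off the slab we bound each $v$ separately. Those with $d(v,c)>R$ give the last term, since $\|\psi\|_1\le1/\omega$. Any other $v$ makes an angle $\alpha\le R/\omega$ with $c$. Write $z=\langle v,x\rangle$ and $\langle c,x\rangle=z\cos\alpha+z'\sin\alpha$, where $z'$ is a standard normal independent of $z$. Then
$$|\langle c,x\rangle-\theta|\le|z-\theta|+\alpha^2|z|+\alpha|z'|.$$
So off the slab, one of the events $\omega|z-\theta|>R^2$, $|z|>\omega$, $|z'|>R$ occurs. The integral of $|\psi(z)|$ over each event is at most $1/(\omega R)$. This follows respectively from the definition of a bump, from Cauchy–Schwarz, and from independence. ∎

**Lemma 4.3.** *There is a universal $R_0$ such that the following holds for $R_0\le R\le4\omega$. Every signed measure $\nu$ on the sphere can be written as $\nu_0+\nu_1+\dots+\nu_N$, with centers $c_1,\dots,c_N$, so that:*

*(a) $\sum_{i\ge0}|\nu_i|=|\nu|$.*

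*(b) $\sum_{i\ge0}[\nu_i]_l\le e^q[\nu]_{l+q}$ for every $l\ge0$, where $q=\omega R^{-1/8}$.*

*(c) $|\nu_0|$ gives mass at most $R^{-5}\|\nu\|$ to every ball of radius $R^{1/4}$.*

*(d) $\sum_{i\ge1}|\nu_i|\{v:d(v,c_i)>\sqrt R\}\le\|\nu\|/R$.*

The proof is in Appendix B.

### 4.2 Proof of Proposition 4.1

Normalize $\|\nu\|=1$. We first reduce to the sphere. Replace each $v$ by $(v,\sqrt{1-\|v\|^2}\,e_i)\in\mathbb R^{n+N}$, with $i$ uniform in $[N]$, and call the resulting measure $\tilde\nu$. Then $\psi\star\nu$ is a conditional expectation of $\psi\star\tilde\nu$. Inner products change only when two indices coincide, so $\|A_j(\tilde\nu)\|^2\le\|A_j(\nu)\|^2+2/N$. We can therefore let $N\to\infty$.

**The decomposition.** Put $\Lambda=k^2/\omega^2$ and $R_*=R_0e^{\Lambda/40}$. Let $R_1=4\omega$ and $R_{i+1}=\sqrt{R_i}$. Let $I$ be the first index with $R_I\le R_*$. For $R_0$ large,
$$\sum_{i<I}R_i^{-1/8}\le\tfrac12,\qquad\sum_{i<I}R_i^{-1}\le2/R_*. \tag{4}$$

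Level $1$ consists of the single piece $\nu$, with an arbitrary center. For $i<I$, split each piece of level $i$ by Lemma 4.3 with $R=R_i$. Its part $\nu_0$ is *retired* and keeps the center of its parent. The other parts form level $i+1$. The *final* pieces are the retired ones and those of level $I$. They sum to $\nu$, and the lemma gives three facts:

- Each level has total mass at most $1$.
- The pieces of level $i$ put total mass at most $1/R_{i-1}$ farther than $R_i$ from their centers. For $i=1$ this mass is zero.
- The sum of $[\cdot]_{k/2}$ over the final pieces is at most $e^k[\nu]_k$, by (b) and (4).

**Retired pieces.** Let $\nu_0$ be retired from a parent of mass $M$ at level $i$, and put $\varrho=R_i^{1/4}$. For $j\le\omega^2/\varrho$, Fact 2.2 gives
$$\|A_j(\nu_0)\|^2\le2e^{-\varrho/8}M^2+3^k[\nu_0]_{k/2}^2 .$$
For larger $j$, we have $|\langle u,v\rangle|^j\le e^{-\varrho/2}$ unless $u$ is within distance $\varrho$ of $v$ or $-v$. So (c) gives $\|A_j(\nu_0)\|^2\le(e^{-\varrho/2}+2R_i^{-5})M^2$. In both cases,
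$$\|A_j(\nu_0)\|\le O(R_i^{-2})M+3^k[\nu_0]_{k/2}.$$
Apply Lemma 4.2 with $R=R_i$, and sum using (4). The retired pieces contribute $O(1/R_*)+C^k[\nu]_k$ in total.

**Pieces of level $I$.** For such a piece $\nu'$ and $j\le\omega^2$, Fact 2.2 gives
$$\|A_j(\nu')\|\le2e^{-\Lambda/16}\|\nu'\|+3^k[\nu']_{k/2}.$$
Apply Lemma 4.2 with $R=R_*$. These pieces contribute $O(R_*e^{-\Lambda/16}+1/R_*)+C^k[\nu]_k$. Both $R_*e^{-\Lambda/16}$ and $1/R_*$ are $O(e^{-\Lambda/40})$. ∎

### 4.3 Proof of Theorem 1.3

Let $1\le\omega\le k$. The function $Q_\omega S_\theta$ is the constant $c_0(\theta)$ plus the sum of $(Q_{\omega/2^i}-Q_{\omega/2^{i+1}})S_\theta$ over all $i\ge0$ with $2^i\le\omega$. Apply Lemma 2.3(b) and Proposition 4.1 to each term. Since $\sum_i2^ie^{-4^i\Lambda/40}=O(e^{-\Lambda/40})$ for $\Lambda\ge1$, we obtain
$$\|(Q_\omega S_\theta)\star\nu\|_1\le\frac C\omega e^{-k^2/(40\omega^2)}\|\nu\|+C^k[\nu]_k. \tag{5}$$
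Taking $\omega=k$ and using Lemma 2.3(a) gives
$$\|S_\theta\star\nu\|_1\le C\|\nu\|/k+C^k[\nu]_k. \tag{6}$$
This contains the first statement. For a design, take $\theta=0$ and $\nu=\frac1{2r}\sum_i(\delta_{v_i}-\delta_{-v_i})$. ∎

## 5 Optimal Algorithms via Spherical Designs

### 5.1 Low-Degree Moments Determine the Mixture

Put $M_{j,l}(\mu)=\int c_j(\theta)v^{\otimes l}d\mu$. Then $M_{j,j}(\mu)=\mathbf E[g_\mu H_j]$.

**Proposition 5.1.** *Let $\omega\ge2$ and $\beta'=\min\{\beta,\omega\}$. Let $\mu$ be a signed measure on $\mathbb B^n\times[-\beta,\beta]$ with $\|\mu\|\le2$. For a large universal $C_0$, suppose that one of the following holds:*

*(a) $k=\lceil C_0\omega\sqrt{1+\beta'\omega}\rceil$, and $\|M_{j,j}(\mu)\|\le\delta$ for all $j\le k$.*

*(b) $k=\lceil C_0\omega(1+\beta')\rceil$, and $\|M_{j,l}(\mu)\|\le\delta$ for all $l\le j\le k$ with $j-l$ even.*

*Then $\|g_\mu\|_1\le O(1/\omega)+\omega^{O(k)}\delta$.*

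If $\beta\ge\omega$, then $k\ge\omega^2$, so $\|Q_\omega g_\mu\|_2\le(k+1)\delta$ and Lemma 2.3(a) finishes the proof. We assume $\beta\le\omega$ below.

*Proof in case (a).* By Lemma 2.3(a), it suffices to bound $Q_\omega g_\mu$. Its constant term is at most $\delta$ in absolute value. Fix $p\in\{0,1\}$, and let $G_p$ be its part in the degrees $j=2m+p+1$. We will trade thresholds for extra noise.

For an integer $D\ge1$, take the nodes of Fact 2.1 and put
$$\sigma_i(\theta)=\sum_{s\ge0}\frac{(-2\theta^2)^s}{(2s+p)!}\,\ell_i^{(s)}(1).$$
For $m\le D$, we have $\sum_i\ell_i^{(s)}(1)t_i^m=(m)_s$. So $\sum_i\sigma_i(\theta)t_i^m$ equals the series in (1). With $u=2(\beta D)^{2/3}$, Fact 2.1 gives
$$\sum_i|\sigma_i(\theta)|\le\sum_s\frac{u^{2s}}{(2s)!}\cdot\frac{u^s}{s!}\le e^{4(\beta D)^{2/3}}.$$
Define a signed measure on the ball by
$$\nu_D=\int\varphi(\theta)\theta^p\sum_i\frac{\sigma_i(\theta)}{2\,t_i^{(p+1)/2}}\Big(\delta_{\sqrt{t_i}v}-(-1)^p\delta_{-\sqrt{t_i}v}-2p\,\delta_0\Big)\,d\mu(v,\theta).$$
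Then $\|\nu_D\|=O(\beta^pe^{4(\beta D)^{2/3}})$. For $j=2m+p+1$ with $0\le m\le D$, we have $A_j(\nu_D)=M_{j,j}(\mu)/b_j$. The moment of order zero and the moments of the other parity vanish.

Consequently $G_p=\Psi_p\star\nu_D$ whenever $D\ge\omega^2$, where $\Psi_0=\sqrt{2\pi}\,Q_\omega S_0$ and $\Psi_1=-2\Gamma_\omega$. By (5) and Proposition 4.1, for every $\nu$ and every $D\ge\omega$,
$$\|\Psi_p\star\nu\|_1\le C\omega^{p-1}e^{-D^2/(40\omega^2)}\|\nu\|+C^D[\nu]_D .$$

Put $D_i=2^ik$, and write $\nu_{D_I}=\nu_{D_0}+\sum_{i<I}(\nu_{D_{i+1}}-\nu_{D_i})$ with $D_I\ge\omega^2$. We have $[\nu_{D_0}]_k\le k\delta$ and $[\nu_{D_{i+1}}-\nu_{D_i}]_{D_i}=0$. Therefore
$$\|G_p\|_1\le\frac{C(1+\beta\omega)}{\omega}\sum_{i\ge0}\exp\Big(7(\beta D_i)^{2/3}-\frac{D_i^2}{40\omega^2}\Big)+C^kk\delta .$$
Write $D_i=y_i\omega\sqrt{1+\beta\omega}$, so that $y_i\ge C_02^i$. The exponent is at most $(1+\beta\omega)(7y_i^{2/3}-y_i^2/40)\le-(1+\beta\omega)2^i$. Hence the first term is $O(1/\omega)$. ∎

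In case (b), the extra moments let us isolate one threshold at a time. The required kernel is constructed in Appendix C.

**Lemma 5.2.** *Let $\omega\ge2$, $\beta\le\omega$ and $D=\lceil C\omega(1+\beta)\rceil$ with $C$ large. For $|\vartheta|\le\beta+1$, there is a continuous kernel $K(\vartheta,\theta)=\sum_{j=2D+1}^{4D+2}a_j(\vartheta)c_j(\theta)$ with $\sum_j|a_j(\vartheta)|\le\omega^{O(D)}$ such that, for all $|\theta|\le\beta$,*
$$\int|K(\vartheta,\theta)|\,d\vartheta\le2,\qquad\Big\|S_\theta-\int K(\vartheta,\theta)S_\vartheta\,d\vartheta\Big\|_1=O(1/\omega).$$

*Proof of Proposition 5.1 in case (b).* Replace $\mu$ by its odd part under $(v,\theta)\mapsto(-v,-\theta)$. This preserves $g_\mu$. Since $c_j(-\theta)=(-1)^{j+1}c_j(\theta)$, it also preserves $M_{j,l}$ when $j-l$ is even, and makes it zero otherwise. So $\|M_{j,l}(\mu)\|\le\delta$ for all $l\le j\le k$. Choose $C_0$ so that $k\ge4D+2$.

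Let $\nu_\vartheta$ be the $v$-marginal of $K(\vartheta,\theta)\,d\mu(v,\theta)$. Lemma 5.2 gives
$$\Big\|g_\mu-\int S_\vartheta\star\nu_\vartheta\,d\vartheta\Big\|_1=O(1/\omega),\qquad\int\|\nu_\vartheta\|\,d\vartheta\le4 .$$
Also $A_l(\nu_\vartheta)=\sum_ja_j(\vartheta)M_{j,l}(\mu)$, so $[\nu_\vartheta]_D\le\omega^{O(D)}\delta$. Apply (6) with degree $D\ge\omega$, and integrate over $\vartheta$. ∎

### 5.2 Proof of Theorem 1.1

It remains to prove part (1). Take $\omega=C/\epsilon$. We use case (b) of Proposition 5.1 for noiseless mixtures and case (a) otherwise, so $k=O(k^*)$. Let $\mathcal I$ be the set of pairs $(j,l)$ appearing in that case. Put $\delta=\omega^{-Ck}$ and $\rho=\delta^2/(2k^2)$.

1. For $j\le k$, estimate $M_{j,j}=\mathbf E[yH_j(x)]$ to error $\rho n^{-k}$. In the noiseless case, $M_{j,l}$ is obtained from $M_{j,j}$ by $(j-l)/2$ partial traces, each of which multiplies the error by at most $\sqrt n$. This gives estimates $\hat M_{j,l}$ with error at most $\rho$ for all $(j,l)\in\mathcal I$.
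2. View each $\hat M_{j,l}$ with $l\ge1$ as an $n\times n^{l-1}$ matrix. Let $V$ be the span of all left singular vectors with singular value above $\rho$. Let $\Pi$ be the projection onto $V$.
3. Estimate the Hermite coefficients of $g'=\mathbf E[y\mid\Pi x]$ up to degree $\omega^2$, to total $\ell_2$-error $\epsilon/2$. Output the resulting estimate of $Q_\omega g'$, clipped to $[-1,1]$.

**Correctness.** We have $g'=g_{\mu'}$, where $\mu'$ is the image of $\mu$ under $(v,\theta)\mapsto(\Pi v,\theta)$. Let $M=M_{j,l}(\mu)$, viewed as a matrix. By construction, $(I-\Pi)M$ has operator norm at most $2\rho$. Hence
$$\|(I-\Pi)M\|^2=\int c_j(\theta)\,v^\top(I-\Pi)M\,v^{\otimes(l-1)}\,d\mu\le2\rho .$$
Projecting one index at a time gives $\|M_{j,l}(\mu-\mu')\|\le l\sqrt{2\rho}\le\delta$. For $l=0$ the difference is zero. Proposition 5.1 now gives $\|g_\mu-g'\|_1\le\epsilon/2$. Lemma 2.3(a) gives $\|g'-Q_\omega g'\|_1\le\epsilon/2$. Clipping cannot increase the error, so the output is within $2\epsilon$ of $g_\mu$ in $L^1$.

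**Complexity.** Every estimated quantity has the form $\mathbf E[yh(x)]$ with $\|h\|_2\le1$. Truncating $h$ at $2/\gamma$ shows that accuracy $\gamma$ needs one query of tolerance $\gamma^2/4$. Queries can be simulated with fresh samples.

Steps 1 and 2 cost $(n\omega)^{O(k)}$. Since $\|\hat M_{j,l}\|\le2$, we have $\dim V\le4|\mathcal I|/\rho^2$. Step 3 therefore costs $\operatorname{poly}(n)(\dim V+2)^{O(\omega^2)}=\operatorname{poly}(n)\,2^{\operatorname{poly}(1/\epsilon)}$. The inequality $ab\le a^2+b^2$ gives the stated bound. ∎

## 6 Conclusion

We have determined how the SQ exponent for mixtures of linear classifiers depends on the accuracy, the thresholds and the presence of noise. Our algorithms are improper, and we have not tried to optimize constants. It remains open whether the additive term $2^{\operatorname{poly}(1/\epsilon)}$ can be removed from the running time. It would also be interesting to know whether odd regular polygons exactly maximize the expected hemisphere discrepancy among designs of a given strength.

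## Appendix

### A Omitted Proofs from Section 2

**Proof of Lemma 2.3.** We use the finite propagation method of [CGT82]. Let $W_t$ be the $L^2$ contraction defined by $W_th_j=\cos(t\sqrt j)h_j$.

For $\phi\in C_c^\infty$, the Hermite coefficients decay rapidly, so $u=W_t\phi$ is a smooth solution of $u_{tt}=u_{zz}-zu_z$. Integration by parts shows that the energy $\int_{a+t}^{b-t}(u_t^2+u_z^2)\varphi\,dz$ is nonincreasing in $t\ge0$. Hence $W_t$ enlarges supports by at most $|t|$. By density, this holds on $L^2$.

Let $X$ have density $\kappa(t)\propto(\sin(t/6)/t)^6$. It has finite variance, and its characteristic function is supported in $[-1,1]$. Let $U$ be independent and uniform on $[-1,1]$. Set $\chi(u)=\mathbf E\cos((X+U)u)$, so that $Q_\omega=\mathbf E\,W_{(X+U)/\omega}$.

Apply finite propagation to $S_\theta\pm1$, using $W_t1=1$. It follows that $r_t=W_tS_\theta-S_\theta$ is supported on $|z-\theta|\le|t|$. By (2), $\|r_t\|_2^2=O(|t|)$. Cauchy–Schwarz then gives
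$$\mathbf E\big[|r_t|(1+\omega|z-\theta|)\big]=O\big(|t|(1+\omega|t|)\big).$$
Averaging over $t=(X+U)/\omega$ and over $t=2(X+U)/\omega$ proves (a) and the first half of (b).

Next, $\Gamma_\omega=\mathbf E_X\,\gamma_{X/\omega}$, where
$$\gamma_t=\sum_j\cos(t\sqrt j)\,\frac{\sin(\sqrt j/\omega)}{\sqrt j/\omega}\,h_j(0)h_j .$$
Since $h_j(0)^2=O((1+j)^{-1/2})$, we have $\|\gamma_t\|_2^2=O(\omega)$. For $\phi\in C_c^\infty$, we have $\langle\gamma_t,\phi\rangle=\mathbf E_U(W_{t+U/\omega}\phi)(0)$. So $\gamma_t$ is supported on $|z|\le|t|+1/\omega$. Therefore $\mathbf E[|\gamma_t|(1+\omega|z|)]=O((1+\omega|t|)^{3/2})$. Averaging completes the proof. ∎

### B Omitted Proofs from Section 4

**Proof of Lemma 4.3.** Normalize $\|\nu\|=1$ and put $\varrho=R^{1/4}$. Write $B(v,s)$ for closed balls in the distance $d$. Call $v$ *heavy* if $|\nu|(B(v,\varrho))>R^{-5}$. Let $P$ be a maximal set of heavy points at pairwise distances greater than $2\varrho$. Then $|P|\le R^5$, and every ball $B(v,\varrho)$ with $v$ heavy lies within distance $3\varrho$ of $P$.

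*Covering $P$.* We remove the points of $P$ in rounds. Let $P'$ be the current set. For each $c\in P'$, there is a radius $s_c=3\varrho\,8^i$ with $0\le i<100$ such that
$$|P'\cap B(c,8s_c)|\le R^{1/20}|P'\cap B(c,s_c)|,$$
since otherwise $|P'|>R^5$.

Scan $P'$ in order of decreasing radius. Select a point unless it lies in $B(c,8s_c)$ for a previously selected $c$. For the selected points, the balls $B(c,4s_c)$ are disjoint and the balls $B(c,8s_c)$ cover $P'$. So the balls $B(c,s_c)$ contain at least an $R^{-1/20}$ fraction of $P'$. Remove these points.

The process ends after $O(R^{1/20}\log R)$ rounds and selects $N\le R^5$ centers in total. For $R_0$ large, $4s_c\le\sqrt R\le\omega$.

*Polynomial cutoffs.* Put $\ell=\lceil\omega R^{-1/5}\rceil$. Consider the Jackson kernel on the circle, the probability density proportional to $(\sin(\ell\alpha/2)/\sin(\alpha/2))^{300}$. It has degree less than $150\ell$ and mass $O((\ell a)^{-299})$ outside $[-a,a]$.

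Convolve it with the indicator of $|\alpha|\le3s_c/\omega$. The result is a polynomial in $\cos\alpha$. Substituting $\cos\alpha=\langle c,v\rangle$ gives a polynomial $\phi_c$ with values in $[0,1]$ on the sphere. Since $\ell s_c/\omega\ge R^{1/20}$,
$$\phi_c\ge1-R^{-14}\ \text{ on }B(c,2s_c),\qquad\phi_c\le R^{-14}\ \text{ outside }B(c,4s_c).$$

Divide each $\phi_c$ by $1+R^{-9}$. The sum $\Sigma_t$ of the cutoffs from round $t$ then takes values in $[0,1]$. Define
$$\Phi_c=\phi_c\prod_{t'<t}(1-\Sigma_{t'})\quad\text{for $c$ selected in round }t,\qquad\Phi_0=\prod_t(1-\Sigma_t).$$
These polynomials are nonnegative on the sphere and sum to one. Let $\nu_0=\Phi_0\nu$ and $\nu_i=\Phi_{c_i}\nu$.

*Verification.* Property (a) is immediate. Property (d) follows from $NR^{-14}\le1/R$. Every point within $3\varrho$ of $P$ lies in some $B(c,2s_c)$, where $\Phi_0\le2R^{-9}$. This proves (c) for balls with a heavy center, and for the other balls (c) holds by definition.

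For (b), write a polynomial as $\Phi(v)=\sum_i\langle B_i,v^{\otimes i}\rangle$ with $B_i$ symmetric, and put $\|\Phi\|_*=\sum_i\|B_i\|$. This norm is submultiplicative. Contracting $A_{i+j}(\nu)$ with $B_i$ shows that
$$[\Phi\nu]_l\le\|\Phi\|_*\,[\nu]_{l+\deg\Phi}.$$
The Chebyshev expansion of $\phi_c$ gives $\|\phi_c\|_*\le e^{O(\ell)}$. Also $N\le e^{O(\ell)}$, because $\omega\ge R/4$. So both the degrees of our polynomials and the logarithm of the sum of their norms are
$$O(\ell R^{1/20}\log R)=O(\omega R^{-3/20}\log R).$$
This is at most $\omega R^{-1/8}$ for $R_0$ large. ∎

### C Omitted Proofs from Section 5

**Proof of Lemma 5.2.** With $\kappa$ as in Appendix A, put
$$K_0(\vartheta,\theta)=\omega\,\kappa(\omega(\theta-\vartheta))\,e^{-(\theta-\vartheta)^2/2}.$$
For $|\theta|\le\beta$, this is a nonnegative function of $\vartheta\in[-\beta-1,\beta+1]$. Its integral lies in $[1-O(1/\omega),1]$, and its first absolute moment about $\theta$ is $O(1/\omega)$. Also $\|S_\theta-S_\vartheta\|_1\le|\theta-\vartheta|$. It therefore suffices to approximate $K_0$ uniformly within $\omega^{-4}$ by a kernel of the required form.

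By Fourier inversion, $K_0(\vartheta,\cdot)$ is a combination of the functions $\varphi(\theta)e^{\zeta\theta}$, with complex $|\zeta|\le3\omega$ and total weight at most $\omega$. Fix such a $\zeta$ and put $z=-\zeta^2/2$. Then
$$e^{\zeta\theta}=\sum_{p\in\{0,1\}}(\zeta\theta)^p\sum_{s\ge0}\frac{(-2\theta^2)^s}{(2s+p)!}z^s. \tag{7}$$
Let $Z=\max\{5\omega^2,D\}\ge|z|$. Since $\beta\le\omega$, our choice of $D$ ensures $D\ge30\beta\sqrt Z$.

Let $Y(u)$ be the degree-$D$ Taylor polynomial of $(1+u)^{-D}e^{zu}$. Define $\alpha_D,\dots,\alpha_{2D}$ by
$$\sum_m\alpha_m(1+u)^m=(1+u)^DY(u).$$
The right side agrees with $e^{zu}$ to order $D$. So $\sum_m\alpha_m(m)_s=z^s$ for $s\le D$.

Cauchy's estimate on $|u|=D/(2Z)$ bounds the $i$-th coefficient of $Y$ by $(2\sqrt e)^D(2Z/D)^i$. Expanding in powers of $1+u$ gives
$$\sum_m|\alpha_m|\le(28Z/D)^D=\omega^{O(D)}.$$
Hence $|\sum_m\alpha_m(m)_s|\le(56Z)^s$ for $s>D$. Replacing $z^s$ by $\sum_m\alpha_m(m)_s$ thus changes each inner series in (7) by at most
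$$2\sum_{s>D}\frac{(112\beta^2Z)^s}{(2s)!}\le2\sum_{s>D}4^{-s}\le4^{-D}.$$

By (1), the function $\varphi(\theta)e^{\zeta\theta}$ is therefore within $O(\omega4^{-D})$ of
$$\sum_{p\in\{0,1\}}\ \sum_{m=D}^{2D}\frac{\zeta^p\alpha_m}{b_{2m+p+1}}\,c_{2m+p+1}(\theta)$$
on $[-\beta,\beta]$. Combine these approximations over $\zeta$ and take real parts. The total error is $O(\omega^24^{-D})\le\omega^{-4}$, and the coefficients have total size $\omega^{O(D)}$. ∎
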